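\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\usepackage{amsmath,amssymb}
\hideLIPIcs

\title{Inapproximability of the Chv\'atal--Gomory Closure of Min-Closed Systems}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Inapproximability of the CG Closure}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[100]{Theory of computation~Integer programming}
\ccsdesc[100]{Theory of computation~Problems, reductions and completeness}
\keywords{Chv\'atal--Gomory closure, min-closed systems, hardness of approximation, lattices, sum of squares}

\newcommand{\sos}{\textnormal{SoS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CVP}{\textnormal{GapCVP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\begin{document}
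\nolinenumbers
\maketitle

\begin{abstract}
The Chv\'atal--Gomory (CG) closure has a polynomial-time approximation scheme (PTAS) for packing and for set covering. Huber and Mastrolilli obtained a PTAS for a restricted closure of capacity-bounded min-closed systems, and asked whether the first closure of every min-closed system has one. We answer this question negatively under a standard worst-case lattice assumption. Unless the closest vector problem can be approximated within a polynomial factor in quasi-polynomial time, the first closure cannot be approximated within $2^{(\log n)^{1-\varepsilon}}$ in quasi-polynomial time. This holds for generalized Horn constraints on at most four variables and, for the second closure, for Horn clauses with at most three literals. More generally, approximating all fixed-rank closures of min-closed systems is equivalent, under quasi-polynomial reductions, to matching their bounds without any loss on arbitrary binary programs. Unconditionally, adding implications $x_i\le x_j$ to a capacity-bounded system can make level $D$ of the sum-of-squares hierarchy weaker than the first closure by a factor $\Omega(\sqrt n/D)$.
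\end{abstract}

\section{Introduction}\label{sec:intro}

Cutting planes are the main general tool for tightening the linear relaxation of a binary integer program. Those of Gomory and Chv\'atal rest on one observation: a linear form with integer coefficients that stays below an integer $\beta+1$ on the relaxation is at most $\beta$ at every feasible integer point.

\begin{definition}[Chv\'atal--Gomory Closure]\label{def:closure}
Let $P\subseteq[0,1]^n$ be a rational polytope. If $a\in\Z^n$, $\beta\in\Z$ and $a^\top x<\beta+1$ for all $x\in P$, then $a^\top x\le\beta$ is a \emph{CG cut} for $P$. The \emph{first closure} $P^{(1)}$ consists of the points of $P$ that satisfy all CG cuts, and $P^{(t)}:=(P^{(t-1)})^{(1)}$ with $P^{(0)}:=P$.
\end{definition}

Every $P^{(t)}$ is a rational polytope~\cite{Schrijver80,CCZ14}. It suffices to consider the cuts obtained by taking a nonnegative combination of the constraints and the bounds $0\le x_i\le1$ that has an integral left-hand side, and rounding down its right-hand side. We often use the immediate fact that an inequality valid for the $t$-th closure of a subsystem is valid for the $t$-th closure of the whole system.

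Optimizing over the first closure is NP-hard~\cite{Eisenbrand99}, and so is optimizing over the $\{0,\frac12\}$-closure of a binary program~\cite{LPS11}. The closure, however, is only a means of bounding the integer optimum, so it is natural to ask for \emph{any} valid bound that is nearly as good. An instance $I$ consists of an integer system $Ax\le b$ and an objective $c\ge0$. Put $P(I):=\{x\in[0,1]^n:Ax\le b\}$ and
\[
\OPT(I):=\max\{c^\top x:x\in P(I)\cap\Z^n\},\qquad
\OPT^{(t)}(I):=\max\{c^\top x:x\in P^{(t)}(I)\}.
\]
A \emph{$\kappa$-approximation of the $t$-th closure} is an algorithm that returns a number $U(I)$ with
\begin{equation}\label{eq:approx}
\OPT(I)\;\le\;U(I)\;\le\;\kappa\cdot\OPT^{(t)}(I).
\end{equation}
A PTAS achieves $\kappa=1+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. Note that $U(I)$ may be far smaller than $\OPT^{(t)}(I)$. Hardness of estimating $\OPT^{(t)}(I)$, or of estimating $\OPT(I)$, therefore does not imply hardness of~\eqref{eq:approx}.

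For monotone systems the task is well understood. Bienstock and Zuckerberg~\cite{BZ06} gave a PTAS for every fixed-rank closure of set covering problems, with simpler constructions in~\cite{Mastrolilli20,FHW21}. Mastrolilli~\cite{Mastrolilli20} did the same for packing with the sum-of-squares ($\sos$) hierarchy, and Eisenbrand, Fiorini, Rohwedder and Wei~\cite{EFRW26} showed that linear programs suffice there. Huber and Mastrolilli~\cite{HM26} began the study of min-closed systems, a mixed-sign generalization of packing that includes Horn logic. They obtained a PTAS under two restrictions, one on the negative coefficients and one on the multipliers of the cuts.

At the other end are arbitrary binary programs. Chv\'atal~\cite[Section~7]{Chvatal73} asked whether those of bounded rank can be solved in polynomial time (see also~\cite{CLL20}), and Del Pia~\cite{DelPia26} recently showed that rank one is already as hard as lattice problems. This does not decide the min-closed case. Feasibility of a min-closed system is easy, and the obvious way of relaxing a feasibility problem to a min-closed one leaves a gap of only $1+1/\mathrm{poly}(n)$, which a PTAS may ignore. We show that min-closed constraints can amplify such a gap to an almost polynomial factor within a single round of cuts.

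\section{Problem Setting and Overview of Results}\label{sec:setting}

\subsection{Min-Closed Systems and Restricted Closures}

A linear constraint is \emph{min-closed} if its set of $0/1$ solutions is closed under coordinate-wise minimum, and a system is min-closed if all its constraints are. \emph{Max-closed} systems are defined in the same way. We use the following terminology from~\cite{HM26}.

\begin{definition}[Generalized Horn Constraint]
A \emph{generalized Horn constraint} has the form $\sum_{i=1}^{\ell}a_ix_i-a_0x_0\le b$, with distinct variables and with $a_0,\dots,a_\ell,b\in\Z_{\ge0}$. Its \emph{capacity} is $b$. It is \emph{$k$-slack bounded} if $a_0\le kb$.
\end{definition}

These constraints are min-closed. A Horn clause $x_1\wedge\dots\wedge x_\ell\Rightarrow x_0$ is always written as $x_1+\dots+x_\ell-x_0\le\ell-1$, with the term $x_0$ omitted for a purely negative clause. Among the clauses with $\ell\ge1$, the only one that is not $1$-slack bounded is the \emph{unitary implication} $x_1\le x_0$. Our hard instances need only finitely many types of constraint.

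\begin{definition}[Elementary Constraint]\label{def:elementary}
A generalized Horn constraint is \emph{elementary} if it has one of the following forms, where $\ell\in\{1,2,3\}$:
\[
x_1+\dots+x_\ell\le x_0,\qquad
x_1+\dots+x_\ell\le(\ell-1)\,x_0,\qquad
x_1+x_2-x_0\le1 .
\]
\end{definition}

Let $\Lambda_f:=\{0\}\cup[1/f,1]$. A \emph{$\Lambda_f$-cut} is a CG cut whose multipliers on the rows of $Ax\le b$ and on the upper bounds lie in $\Lambda_f$. The multipliers on the bounds $x_i\ge0$ are arbitrary nonnegative numbers. These cuts define the closure $P^{(1)}_{\Lambda_f}(I)$ and the value $\OPT^{(1)}_{\Lambda_f}(I)$. For $f\ge4$ and $t\ge1$,
\begin{equation}\label{eq:chain}
\OPT^{(t)}(I)\le\OPT^{(1)}(I)\le\OPT^{(1)}_{\Lambda_f}(I)\le\OPT^{(1)}_{\Lambda_4}(I),
\end{equation}
so among these closures the $\Lambda_4$-closure is the easiest to approximate.

The theorem of~\cite{HM26} says that, for $k$-slack bounded systems, level $O((k+f)/\varepsilon)$ of the $\sos$ hierarchy is a $(1+\varepsilon)$-approximation of the $\Lambda_f$-closure. That paper leaves two questions open, the first being its main algorithmic goal. It also asks whether complexity lower bounds stand in the way.

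\begin{question}[Min-Closed Systems~\cite{HM26}]\label{q:main}
Is there a PTAS for the first closure of all min-closed systems?
\end{question}

\begin{question}[Zero Capacity~\cite{HM26}]\label{q:zero}
Is there a PTAS for the first closure of min-closed systems that contain unitary implications? Does the $\sos$ hierarchy provide one?
\end{question}

\subsection{The Hardness Assumption}

To rule out~\eqref{eq:approx} by a gap reduction, one has to make it hard to distinguish $\OPT(I)\ge V$ from $\OPT^{(1)}(I)<V/\kappa$. Both cases have short certificates~\cite{Chvatal73,CLL20}, so this problem is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$. We start instead from a lattice problem.

\begin{definition}[Gap Closest Vector Problem]
An instance of $\CVP$ consists of a nonsingular matrix $B\in\Z^{d\times d}$, a target $v\in\Z^d$ and a rational $R>0$. It is a \emph{yes-instance} if the Euclidean distance from $v$ to $B\Z^d$ is at most $R$, and a \emph{no-instance} if this distance exceeds $140\,d^{5/2}R$.
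\end{definition}

\begin{assumption}[Lattice Hardness]\label{ass:lattice}
$\CVP$ cannot be solved in quasi-polynomial time, that is, in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.
\end{assumption}

This is implied by the same assumption for the gap shortest vector problem~\cite{GMSS99}, whose hardness for polynomial factors is the usual basis of lattice cryptography~\cite{Regev09}.

\subsection{Our Results}

Our main theorem answers \Cref{q:main} in the negative under \Cref{ass:lattice}.

\begin{theorem}[Inapproximability of the First Closure]\label{thm:main}
Given a $\CVP$ instance of length $N$ and an integer $K\ge2$, one can compute in deterministic time $(NK)^{O(\log N)}$ a number $V>0$ and an instance $I$, with elementary constraints and a $0/1$ objective, such that
\[
\text{yes-instance}\ \Longrightarrow\ \OPT(I)\ge V,
\qquad
\text{no-instance}\ \Longrightarrow\ \OPT^{(1)}_{\Lambda_4}(I)\le V/K .
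\]
Consequently, the following hold for systems of elementary constraints, both for the first closure and for every $\Lambda_f$-closure with $f\ge4$.
\begin{enumerate}
\item A polynomial-time approximation within any constant factor would solve $\CVP$ in time $N^{O(\log N)}$.
\item Under \Cref{ass:lattice}, there is no quasi-polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation for any fixed $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

Thus the slack assumption cannot be dropped from the theorem of~\cite{HM26}, even if the restriction on the multipliers is kept and $\sos$ is replaced by an arbitrary algorithm. One more round of cuts brings the hardness down to ordinary Horn formulas.

\begin{corollary}[Horn Formulas]\label{cor:horn}
Under \Cref{ass:lattice}, the second closure of systems of Horn clauses with at most three literals has no quasi-polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation for any fixed $\varepsilon\in(0,1)$.
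\end{corollary}

The covering theorem of~\cite{BZ06} does not extend to max-closed systems either. For a minimization problem, a $\kappa$-approximation must return a number between $\OPT^{(1)}(I)/\kappa$ and $\OPT(I)$.

\begin{corollary}[Max-Closed Systems]\label{cor:max}
Under \Cref{ass:lattice}, minimizing a $0/1$ objective over the first closure of a max-closed system has no quasi-polynomial-time $\kappa$-approximation for any constant $\kappa<2$.
\end{corollary}

The amplification behind \Cref{thm:main} has nothing to do with lattices and applies to every binary program. It shows, with no assumption, that at bounded rank neither the min-closed structure nor a large error makes the problem easier.

\begin{theorem}[Equivalence with General Binary Programs]\label{thm:equiv}
The following statements are equivalent, where all algorithms run in quasi-polynomial time.
\begin{enumerate}
\item For every $t\ge1$ there are $\varepsilon\in(0,1)$ and a $2^{(\log n)^{1-\varepsilon}}$-approximation of the $t$-th closure of systems of generalized Horn constraints.
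\item For every $t\ge1$ there is an algorithm that, given any rational polytope $P\subseteq[0,1]^m$ by inequalities, distinguishes $P\cap\Z^m\ne\emptyset$ from $P^{(t)}=\emptyset$.
\item For every $t\ge1$ there is an algorithm that, given any feasible binary program $I$ with arbitrary signs in the constraints and the objective, returns $U$ with $\OPT(I)\le U\le\OPT^{(t)}(I)$.
\end{enumerate}
\end{theorem}

The instances of \Cref{thm:main} contain unitary implications, so they also answer the first part of \Cref{q:zero} as it was posed. They contain other zero-capacity constraints as well. In the narrowest reading of \Cref{q:zero}, unitary implications are the only constraints that fail to be $k$-slack bounded. For that class, \Cref{cor:horn} gives hardness from rank two on, and our last theorem shows unconditionally that $\sos$ fails at rank one. Write $\OPT_D(I)$ for the value of the level-$D$ $\sos$ relaxation, recalled in \Cref{app:sos}.

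\begin{theorem}[$\sos$ Lower Bound]\label{thm:sos}
For all integers $M>D\ge1$ there is an instance $I$ with $n\le M^2$ variables, encoding length polynomial in $M$ and a $0/1$ objective, in which every constraint is $1$-slack bounded or a unitary implication, such that
\[
\OPT^{(1)}(I)\le D+1\qquad\text{and}\qquad\OPT_D(I)\ge M/2 .
\]
\end{theorem}

\begin{remark}[Relation to Earlier Techniques]
The new ingredients are the hashing lemma (\Cref{lem:hash}) and the amplification built on it (\Cref{lem:amplify}). Our starting point, \Cref{lem:lattice}, is a hardness statement of the same kind as Del Pia's~\cite{DelPia26}, and we claim no novelty for the connection between lattices and rank-one cuts. We derive the particular form we need from a theorem of H\aa stad~\cite{Hastad88}. Randomizing a multilinear extension one coordinate at a time is the idea of the sum-check protocol~\cite{LFKN92}. \Cref{thm:sos} uses a knapsack constraint that barely cuts off a vertex of the cube, a device of Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLM17}.
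\end{remark}

\subsection{Paper Organization}

\Cref{sec:hash} proves the hashing lemma, and \Cref{sec:main} uses it to prove \Cref{thm:main}. \Cref{sec:discussion} states what remains open. The appendices contain the encoding of $\CVP$ and the proofs of the other results. Logarithms are binary, $[\,\cdot\,]$ applied to a statement is its $0/1$ truth value, and $\|\theta\|$ is the distance from $\theta\in\mathbb R$ to the nearest integer.

\section{The Triangle Cut and the Hashing Lemma}\label{sec:hash}

Let $U$ be a finite set, and think of a variable $x_A$, for $A\subseteq U$, as saying that an unknown element $p\in U$ lies in $A$. Min-closed constraints cannot force $p$ to be determined. If they admit the assignments of two elements $p\ne p'$, they also admit their minimum, in which $x_A=[\{p,p'\}\subseteq A]$. For disjoint $A$ and $B$, the linear form
\[
\Delta(A,B):=x_{A\cup B}-x_A-x_B
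\]
measures how much is left undecided between $A$ and $B$. One cut makes it superadditive.

\begin{lemma}[Triangle Cut]\label{lem:triangle}
Let $A,B,C\subseteq U$ be nonempty and pairwise disjoint. The elementary constraints
\begin{equation}\label{eq:triangle}
\begin{aligned}
x_{A\cup B}+x_{A\cup C}-x_A&\le1,\qquad & x_{A\cup B}+x_{B\cup C}-x_B&\le1,\\
x_{A\cup C}+x_{B\cup C}-x_C&\le1, & x_{A\cup B}+x_{A\cup C}+x_{B\cup C}&\le2x_{A\cup B\cup C}
\end{aligned}
\end{equation}
hold for the assignment $x_S=[p\in S]$, for every $p\in U$. They have the $\Lambda_4$-cut
\[
\Delta(A,B)+\Delta(A,C)\le\Delta(A,B\cup C).
\]
\end{lemma}

\begin{proof}
An element of $A\cup B\cup C$ lies in exactly two of the pairwise unions, and in their intersection. Any other element lies in none. This proves the first claim. Multiply the first three constraints by $\frac14$ and the last by $\frac12$, and add $-\frac34(x_A+x_B+x_C)\le0$. The result is
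\[
x_{A\cup B}+x_{A\cup C}+x_{B\cup C}-x_{A\cup B\cup C}-x_A-x_B-x_C\le\tfrac34 .
\]
The left-hand side equals $\Delta(A,B)+\Delta(A,C)-\Delta(A,B\cup C)$, and the right-hand side rounds to $0$.
\end{proof}

If two distinct elements rarely have the same hash value, then a random hash value is hardly more often determined than the element itself. The next lemma proves this inside the first closure, with polynomially many constraints.

\begin{lemma}[Hashing Lemma]\label{lem:hash}
Let $g,h_1,\dots,h_q\colon U\to W$ be surjective maps between finite nonempty sets. Suppose that for any distinct $p,p'\in U$ there is at most one $s$ with $h_s(p)=h_s(p')$. Let $\xi_w$ and $\eta_{s,w}$, for $w\in W$ and $1\le s\le q$, be variables. In time polynomial in $q|U|$ one can construct a system of elementary constraints, on these and on new auxiliary variables, such that:
\begin{enumerate}
\item for every $p\in U$, the assignment $\xi_w=[g(p)=w]$, $\eta_{s,w}=[h_s(p)=w]$ extends to a $0/1$ solution;
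\item every point of the $\Lambda_4$-closure satisfies
\[
\frac1q\sum_{s=1}^q\sum_{w\in W}\eta_{s,w}\;\le\;\sum_{w\in W}\xi_w+\frac1q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $U$ with $\{1,\dots,|U|\}$. Write $A_{<p}:=\{p'\in A:p'<p\}$, and write $p$ for $\{p\}$. The \emph{fibres} are the sets $G_w:=g^{-1}(w)$ and $H_{s,w}:=h_s^{-1}(w)$.

Fix $p\ge2$. By hypothesis, the $q$ sets $(H_{s,h_s(p)})_{<p}$ are pairwise disjoint. Take those that are nonempty and, if they do not cover $U_{<p}$, add the remainder as one more block. This gives a partition $B_{p,1},\dots,B_{p,k_p}$ of $U_{<p}$. Put $B_{p,\le i}:=B_{p,1}\cup\dots\cup B_{p,i}$.

Let $\mathcal A$ consist of all singletons, all nonempty initial segments of fibres, and all the sets $B_{p,i}$ and $B_{p,\le i}$, each taken with and without the element $p$. Then $|\mathcal A|=O(q|U|)$. Introduce a variable $x_A$ for every $A\in\mathcal A$, and impose:
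\begin{itemize}
\item $x_A+x_B\le x_{A\cup B}$, that is, $\Delta(A,B)\ge0$, for all disjoint $A,B\in\mathcal A$ with $A\cup B\in\mathcal A$;
\item the constraints~\eqref{eq:triangle}, whenever all seven sets involved belong to $\mathcal A$;
\item $\eta_{s,w}\le x_{H_{s,w}}$ and $x_{G_w}\le\xi_w$ for all $s$ and $w$.
\end{itemize}
Setting $x_A=[p\in A]$ proves the first claim.

Now take a point of the $\Lambda_4$-closure. Telescoping along the initial segments of a fibre $H$ gives
\begin{equation}\label{eq:telescope}
x_H-\sum_{p\in H}x_p=\sum_{p\in H,\ p>\min H}\Delta(p,H_{<p}).
\end{equation}
Sum this over $H=H_{s,w}$ for all pairs $(s,w)$. Each $p$ lies in $q$ of these fibres, and the sets $H_{<p}$ that occur with it on the right are distinct blocks of its partition. Hence
\begin{align*}
\sum_{s,w}x_{H_{s,w}}-q\sum_{p\in U}x_p
&\le\sum_{p\ge2}\sum_{i=1}^{k_p}\Delta(p,B_{p,i})\\
&\le\sum_{p\ge2}\Delta(p,U_{<p})
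= x_U-\sum_{p\in U}x_p\le1 .
\end{align*}
The first inequality uses $\Delta\ge0$ for the remainder blocks. The second applies \Cref{lem:triangle} to $(\{p\},B_{p,\le i-1},B_{p,i})$ for $i=2,\dots,k_p$. The equality is again a telescoping sum.

Finally, \eqref{eq:telescope} for $H=G_w$ gives $\sum_{p\in G_w}x_p\le x_{G_w}\le\xi_w$. Therefore $\sum_{s,w}\eta_{s,w}\le q\sum_px_p+1\le q\sum_w\xi_w+1$.
\end{proof}

The conclusion is a linear inequality valid for the first closure. We can therefore add up any number of applications of the lemma without increasing the rank.

\section{Proof of \texorpdfstring{\Cref{thm:main}}{the Main Theorem}}\label{sec:main}

The proof has three steps.
\begin{enumerate}
\item Localization (\Cref{sec:local}). We relax a system over $y\in\{0,1\}^m$ to a zero-capacity min-closed system in which the bits of $y$ may stay undecided. If the system comes from a no-instance, a single cut forces an inverse-polynomial amount to stay undecided.
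\item Gap amplification (\Cref{sec:amplify}). We attach a copy of this system to each possible symbol of an encoding of $y$, and we reward symbols that are determined. By \Cref{lem:hash}, determined symbols determine the bits of $y$ up to a much smaller error. The two facts are compatible only if almost no symbol is determined.
\item Inapproximability (\Cref{sec:params}). We choose the size of the alphabet.
\end{enumerate}

\subsection{Localization and Deficiency}\label{sec:local}

\begin{definition}[Localization]\label{def:local}
Let $Cy\le e$ be an integer system in $m$ variables. Write $C=C^+-C^-$ for the decomposition into positive and negative parts, and assume $e+C^-\one\ge0$; otherwise the system has no solution in $[0,1]^m$. Its \emph{localization} has a \emph{root} variable $z$, variables $u_j,\bar u_j$ for $1\le j\le m$, and the constraints
\[
u_j+\bar u_j\le z\quad(1\le j\le m),\qquad C^+u+C^-\bar u\le(e+C^-\one)\,z,
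\]
each listed twice.\footnote{The repetition is irrelevant for $P^{(1)}$. It only serves to keep the multipliers in \Cref{lem:deficiency} inside $\Lambda_4$. The rows used there have the form $a^\top x\le z$, and a second copy can be replaced by $a^\top x\le z'$ and $z'\le z$ with a new variable $z'$.} Put $\delta_j:=z-u_j-\bar u_j$. The \emph{deficiency} is $\delta:=\sum_j\delta_j$.
\end{definition}

All these constraints are generalized Horn constraints. They are satisfied by the zero vector, and by $(z,u,\bar u)=(1,y,\one-y)$ for every $0/1$ solution $y$ of $Cy\le e$.

\begin{definition}[Partition System and Obstruction]
A \emph{partition system} is a system of equations $\sum_{j\in S_i}y_j=1$, $i=1,\dots,r$, with $1\le|S_i|\le3$. A system of linear equations is \emph{obstructed} if some real linear combination $\sum_j\theta_jy_j=\theta_0$ of its equations satisfies
\[
\|\theta_0\|\ge\frac18+\sum_{j\ge1}\|\theta_j\| .
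\]
\end{definition}

\begin{lemma}[From Lattices to Partition Systems]\label{lem:lattice}
A $\CVP$ instance can be mapped in polynomial time to a partition system with at least two variables, so that yes-instances give systems with a $0/1$ solution and no-instances give obstructed systems.
\end{lemma}

The proof is in \Cref{app:lattice}. When each equation is written as two inequalities, the localization of a partition system consists of the elementary constraints
\begin{equation}\label{eq:localrows}
u_j+\bar u_j\le z,\qquad\sum_{j\in S_i}u_j\le z,\qquad\sum_{j\in S_i}\bar u_j\le(|S_i|-1)\,z .
\end{equation}

\begin{lemma}[Deficiency from One Cut]\label{lem:deficiency}
If a partition system with $r$ equations is obstructed, then the $\Lambda_4$-closure of its localization satisfies $\delta\ge z/(16(r+1))$.
\end{lemma}

\begin{proof}
Put $\sigma_i:=z-\sum_{j\in S_i}u_j$. The constraints~\eqref{eq:localrows} say that $\delta_j\ge0$ and $0\le\sigma_i\le\sum_{j\in S_i}\delta_j$. In particular $\sigma_i\le\delta$.

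Let $\lambda_1,\dots,\lambda_r$ be the multipliers of the obstruction, so that $\theta_0=\sum_i\lambda_i$ and $\theta_j=\sum_{i:j\in S_i}\lambda_i$. Adding an integer to some $\lambda_i$ changes none of the numbers $\|\theta_0\|,\|\theta_j\|$, so we may assume $\lambda_i\in[1,2)$. For $j\ge1$ choose $\rho_j$ with $\theta_j-\rho_j\in\Z$ and $|\rho_j|=\|\theta_j\|$. Let $J:=\{j:\rho_j<0\}$ and $\rho:=\sum_j|\rho_j|$, and consider the linear form
\[
G:=\sum_i\lambda_i\sigma_i+\sum_{j\notin J}\rho_ju_j+\sum_{j\in J}\Bigl(|\rho_j|\,\bar u_j+(1+|\rho_j|)\,\delta_j\Bigr).
\]
The coefficient of $u_j$ in $G$ is $\rho_j-\theta_j-[j\in J]$, and that of $\bar u_j$ is $-[j\in J]$. Both are integers. The coefficient of $z$ differs by an integer from
\[
\varphi:=\theta_0-\lfloor\theta_0\rfloor+\sum_{j\in J}|\rho_j| .
\]
The fractional part of $\theta_0$ lies between $\frac18+\rho$ and $\frac78-\rho$, so $\frac18+\rho\le\varphi\le\frac78$.

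The inequality
\[
(G-\varphi z)+\tfrac78\;=\;G+\tfrac78(1-z)+\bigl(\tfrac78-\varphi\bigr)z\;\ge\;0
\]
is a nonnegative combination of constraints and bounds. Split each of the multipliers $\lambda_i$ and $1+|\rho_j|$ equally between the two copies of its row. Then all nonzero multipliers on rows and upper bounds lie in $[\frac12,1]$. Since $G-\varphi z$ has integer coefficients, $G-\varphi z\ge0$ is a $\Lambda_4$-cut. Using $u_j,\bar u_j\le z$, we obtain on the closure
\[
\bigl(\tfrac18+\rho\bigr)z\le\varphi z\le G\le2\sum_i\sigma_i+\rho z+2\delta\le\rho z+2(r+1)\delta ,
\]
which proves the lemma.
\end{proof}

\subsection{Gap Amplification}\label{sec:amplify}

\begin{lemma}[Amplification]\label{lem:amplify}
Let $Cy\le e$ be as in \Cref{def:local}, with $m\ge2$ variables and encoding length $N_0$. Let $q$ be a prime, $T:=\lceil\log m\rceil$ and $V:=q^T$. In time $N_0^{O(1)}q^{O(T)}$ one can construct an instance $I$ with a $0/1$ objective, consisting of copies of the localization and of elementary constraints, such that:
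\begin{enumerate}
\item if $Cy\le e$ has a $0/1$ solution, then $\OPT(I)\ge V$;
\item if $\mu>0$ and $x\in P^{(1)}_{\Lambda_4}(I)$ satisfies $\delta\ge\mu z$ in every copy, then $\displaystyle c^\top x\le\frac{mT}{\mu q}\,V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F$ be the field with $q$ elements. Identify the indices $j=1,\dots,m$ with distinct points $(j_1,\dots,j_T)$ of $\{0,1\}^T\subseteq\F^T$. For $y\in\{0,1\}^m$, let $\hat y\colon\F^T\to\F$ be the multilinear polynomial with $\hat y(j)=y_j$ that vanishes at the unused points of $\{0,1\}^T$. For $\alpha\in\F^T$, an index $j$ and a string $\beta\in\F^i$ with $0\le i\le T$, define
\[
\pi_{\alpha,j,\beta}(y):=\bigl(\hat y(\beta,\alpha_{i+1},\dots,\alpha_T),\ \hat y(\beta,j_{i+1},\dots,j_T)\bigr)\in\F^2 .
\]
For the empty string $\beta=\emptyset$ this pair is $(\hat y(\alpha),y_j)$. For $\beta\in\F^T$ it is $(\hat y(\beta),\hat y(\beta))$.

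\medskip\noindent\emph{Construction.} The instance has three groups of constraints.

\emph{(a) Copies.} For every $\alpha\in\F^T$ and $a\in\F$, take a copy of the localization, with variables $z_{\alpha,a}$, $u_{\alpha,a,j}$, $\bar u_{\alpha,a,j}$ and deficiency $\delta_{\alpha,a}$. The objective is $c^\top x:=\sum_{\alpha,a}z_{\alpha,a}$.

\emph{(b) Links.} For every triple $(\alpha,j,\beta)$ as above and every $w\in\F^2$, introduce a variable $\xi_{\alpha,j,\beta,w}$. For all $\alpha$, $j$ and $a\in\F$, impose
\begin{gather}
\xi_{\alpha,j,\emptyset,(a,1)}\le u_{\alpha,a,j},\qquad
\xi_{\alpha,j,\emptyset,(a,0)}\le\bar u_{\alpha,a,j},\qquad
\xi_{\alpha,j,\emptyset,(a,a')}\le0\quad(a'\ne0,1),\label{eq:start}\\
z_{\beta,a}\le\xi_{\alpha,j,\beta,(a,a)}\qquad(\beta\in\F^T).\label{eq:end}
\end{gather}

\emph{(c) Hashing.} Let $U$ be the set of the $q^4$ pairs $(\ell,\ell')$ of affine functions $\F\to\F$, and let $W:=\F^2$. For every $(\alpha,j,\beta)$ with $\beta\in\F^i$ and $i<T$, define
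\[
g(\ell,\ell'):=\bigl(\ell(\alpha_{i+1}),\ell'(j_{i+1})\bigr),\qquad
h_s(\ell,\ell'):=\bigl(\ell(s),\ell'(s)\bigr)\quad(s\in\F).
\]
These maps are surjective. Distinct affine functions agree in at most one point, so \Cref{lem:hash} applies. Add its system, with fresh auxiliary variables, for $\xi_w:=\xi_{\alpha,j,\beta,w}$ and $\eta_{s,w}:=\xi_{\alpha,j,(\beta,s),w}$.

There are $q^{T+1}$ copies, and at most $mq^{2T}$ hashing systems of size $q^{O(1)}$ each. This gives the time bound.

\medskip\noindent\emph{Proof of the first claim.} Let $y$ be a $0/1$ solution. Set
\[
z_{\alpha,a}=[\hat y(\alpha)=a],\quad
u_{\alpha,a,j}=z_{\alpha,a}\,y_j,\quad
\bar u_{\alpha,a,j}=z_{\alpha,a}(1-y_j),\quad
\xi_{\alpha,j,\beta,w}=[\pi_{\alpha,j,\beta}(y)=w].
\]
Each copy receives the zero vector or $(1,y,\one-y)$, so (a) holds. The values of $\pi_{\alpha,j,\beta}$ for $\beta=\emptyset$ and for $\beta\in\F^T$ give (b). For the hashing system of $(\alpha,j,\beta)$, let $p=(\ell,\ell')$, where
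\[
\ell(s):=\hat y(\beta,s,\alpha_{i+2},\dots,\alpha_T),\qquad\ell'(s):=\hat y(\beta,s,j_{i+2},\dots,j_T).
\]
These functions are affine because $\hat y$ is multilinear. We have $g(p)=\pi_{\alpha,j,\beta}(y)$ and $h_s(p)=\pi_{\alpha,j,(\beta,s)}(y)$, so the assignment extends to the auxiliary variables by \Cref{lem:hash}. Exactly one $z_{\alpha,a}$ equals $1$ for each $\alpha$, so the objective value is $V$.

\medskip\noindent\emph{Proof of the second claim.} Put $Z:=c^\top x/V$. Fix $\alpha$ and $j$, and define
\[
E_i:=q^{-i}\sum_{\beta\in\F^i}\sum_{w\in\F^2}\xi_{\alpha,j,\beta,w}\qquad(0\le i\le T).
\]
Averaging the inequality of \Cref{lem:hash} over $\beta\in\F^i$ gives $E_{i+1}\le E_i+1/q$. By~\eqref{eq:end} we have $Z\le E_T$. Together with~\eqref{eq:start}, this yields
\[
Z-\frac Tq\;\le\;E_0\;\le\;\sum_{a\in\F}\bigl(u_{\alpha,a,j}+\bar u_{\alpha,a,j}\bigr).
\]
Now sum over $j$ and average over $\alpha$:
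\[
mZ-\frac{mT}q\;\le\;\frac1V\sum_{\alpha,a}\bigl(m\,z_{\alpha,a}-\delta_{\alpha,a}\bigr)\;\le\;(m-\mu)Z .
\]
Hence $\mu Z\le mT/q$.
\end{proof}

\subsection{The Inapproximability Bound}\label{sec:params}

\begin{proof}[Proof of \Cref{thm:main}]
\Cref{lem:lattice} gives a partition system with $m$ variables and $r$ equations, where $m,r\le N^{O(1)}$. Let $T=\lceil\log m\rceil$, and find by exhaustive search a prime $q$ between $16(r+1)mTK$ and twice that number. Apply \Cref{lem:amplify}. The running time is $(NK)^{O(\log N)}$, and by~\eqref{eq:localrows} all constraints are elementary.

For a yes-instance, the partition system has a $0/1$ solution, so $\OPT(I)\ge V$. For a no-instance, it is obstructed. By \Cref{lem:deficiency}, every point of $P^{(1)}_{\Lambda_4}(I)$ then satisfies $\delta\ge\mu z$ in every copy, with $\mu=1/(16(r+1))$. Thus
\[
\OPT^{(1)}_{\Lambda_4}(I)\le\frac{16(r+1)mT}{q}\,V\le\frac VK .
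\]

By~\eqref{eq:chain}, a $\kappa$-approximation with $\kappa<K$ of any closure named in the theorem returns at least $V$ on yes-instances and less than $V$ on no-instances. A constant $K$ gives the first consequence. For the second, let $\log K=\lceil(\log N)^{2/\varepsilon}\rceil$. The reduction then runs in quasi-polynomial time, and $\log n=O(\log K\log N)$. Therefore
\[
(\log n)^{1-\varepsilon}=O\bigl((\log K)^{1-\varepsilon}\log N\bigr)=O\Bigl(\frac{\log K}{\log N}\Bigr),
\]
so $2^{(\log n)^{1-\varepsilon}}<K$ for large $N$. Composing two quasi-polynomial algorithms gives a quasi-polynomial algorithm, which contradicts \Cref{ass:lattice}.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

The schemes of~\cite{Mastrolilli20,HM26} treat cuts with a large right-hand side by shrinking the solution towards the origin. They treat the remaining cuts exactly, which is possible because those cuts have a simple structure. All cuts in the proof of \Cref{thm:main} have right-hand side zero, so shrinking creates no slack in them. Our results show that, once zero-capacity constraints are allowed, such cuts carry the full difficulty of general binary programs.

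One case of \Cref{q:zero} is not settled here. If unitary implications are the only exception to $k$-slack boundedness, we rule out the second closure for all efficient algorithms, but the first closure only for $\sos$.

\begin{question}[Unitary Implications at Rank One]
For fixed $k$, does the first closure of systems of $k$-slack bounded constraints and unitary implications have a PTAS by some method other than $\sos$?
\end{question}

Our reduction is quasi-polynomial because the encoding $y\mapsto\hat y$ has length $q^{\lceil\log m\rceil}$. Codes of polynomial length with the same distance exist, but we do not know how to certify their distance inside the first closure. Doing so could give a polynomial-time reduction and a polynomial gap. It is also open whether \Cref{thm:main} holds for the $\{0,\frac12\}$-closure.

\appendix

\section{Proof of \texorpdfstring{\Cref{lem:lattice}}{the Lattice Lemma}}\label{app:lattice}

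We use the following transference theorem.

\begin{theorem}[H\aa stad~\cite{Hastad88}]\label{thm:hastad}
Let $B\in\mathbb R^{d\times d}$ be nonsingular and let $v\notin B\Z^d$. There is a vector $w\ne0$ with $w^\top B\in\Z^d$ and
\[
\frac{\|w^\top v\|}{|w|_2}\ge\frac{\operatorname{dist}(v,B\Z^d)}{6d^2+1}.
\]
\end{theorem}

\begin{proof}[Proof of \Cref{lem:lattice}]
\emph{Step 1: integer equations in $0/1$ variables.}
Let $R_0:=\lfloor R\rfloor$, and let $L\ge0$ be least with $2^L-1\ge2R_0$. Then $2^L-1\le4R$. Using Cramer's rule, compute an integer $M$ of polynomial length with $|B^{-1}(v-e)|_\infty\le M$ whenever $|e|_\infty\le R_0$. Let $L'$ be least with $2^{L'}-1\ge2M$. Consider the $d$ equations $Bk+e=v$ after the substitution
\[
k_i=-M+\sum_{l=0}^{L'-1}2^lk_{i,l},\qquad e_i=-R_0+\sum_{l=0}^{L-1}2^le_{i,l},
\]
where the $k_{i,l}$ and $e_{i,l}$ are the variables. For a yes-instance, a closest lattice vector gives a $0/1$ solution.

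For a no-instance, take $w$ from \Cref{thm:hastad}. Multiplying it by the positive integer $\lfloor1/(2\|w^\top v\|)\rfloor$ keeps the ratio in that theorem unchanged and ensures $\frac14\le\|w^\top v\|\le\frac12$. Then
\[
|w|_1\le\sqrt d\,|w|_2\le\frac{\sqrt d\cdot7d^2}{2\cdot140\,d^{5/2}R}=\frac1{40R}.
\]
Combine the equations with the multipliers $w$. Each $k_{i,l}$ gets an integer coefficient, and $e_{i,l}$ gets the coefficient $2^lw_i$. So $\sum_{j\ge1}\|\theta_j\|\le4R|w|_1\le\frac1{10}$. The right-hand side $\theta_0$ differs by an integer from $w^\top v+R_0\,w^\top\one$, so $\|\theta_0\|\ge\frac14-\frac1{40}=\frac18+\frac1{10}$. The system is obstructed.

\medskip\noindent\emph{Step 2: a partition system.}
We build a partition system on a larger set of variables with two properties. Every $0/1$ solution of Step~1 extends to a $0/1$ solution, and every equation of Step~1 is a linear combination of the new equations. The second property preserves obstructions, so this finishes the proof.

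Introduce variables $o_1,o_0$ with $o_1=1$ and $o_1+o_0=1$. A relation $a=a'+a''$ is expressed by $a+\bar a=1$ and $\bar a+a'+a''=1$, where $\bar a$ is new. A relation $a=a'$ is expressed likewise. A \emph{half adder} on variables $a,b$ consists of new variables $a',b',s,t$ and the relations
\[
a=a'+t,\qquad b=b'+t,\qquad s=a'+b'.
\]
They imply $a+b=s+2t$ linearly, and any $0/1$ values of $a,b$ extend to them with $t=ab$.

Take an equation of Step~1. Write its constant as a multiple of $o_1$, and move terms so that both sides have nonnegative coefficients. Let $2^h$ be the least power of two above the sum of all coefficients. After expanding the coefficients in binary, each side is a sum of polynomially many terms $2^la$, with $l<h$ and $a$ a variable. Treat each side as follows for $l=0,\dots,h-1$ in turn: while it has two terms $2^la$ and $2^lb$, add a half adder and replace them by $2^ls+2^{l+1}t$. The number of terms never changes, so polynomially many adders are used.

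Each side now has at most one term of each weight $2^l$ with $l<h$; use $2^lo_0$ for a missing one. Equate the two variables of each such weight, and equate all variables of weight $2^h$ with $o_0$. The original equation is a linear combination of the new ones. In a $0/1$ solution of the original equation, the two sides are the same number below $2^h$. So the variables of weight $2^h$ vanish and the binary digits agree, and the solution extends.
\end{proof}

\section{Proofs of \texorpdfstring{\Cref{cor:horn,cor:max}}{the Corollaries}}\label{app:cor}

\begin{proof}[Proof of \Cref{cor:horn}]
Take the instance $I$ of \Cref{thm:main}. First replace each constraint $x_1+x_2+x_3\le x_0$ by $x_1+x_2\le x'$ and $x'+x_3\le x_0$, with a new variable $x'$. The only remaining constraints that are not Horn clauses are $x_1+\dots+x_\ell\le(\ell-1)x_0$ with $\ell\in\{2,3\}$. Replace each of them by the clauses
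\[
x_1+\dots+x_\ell\le\ell-1,\qquad x_i\le x_0\quad(1\le i\le\ell),
\]
which have the same $0/1$ solutions. Call the result $I'$. Then $\OPT(I')=\OPT(I)$.

The multiplier $\frac1\ell$ on the first clause and $\frac{\ell-1}\ell$ on each implication give
\[
x_1+\dots+x_\ell-(\ell-1)x_0\le\tfrac{\ell-1}\ell ,
\]
which rounds to the replaced constraint. So the projection of $P^{(1)}(I')$ to the old variables lies in $P(I)$, and every CG cut for $P(I)$ is a CG cut for $P^{(1)}(I')$. Hence $\OPT^{(2)}(I')\le\OPT^{(1)}(I)$. The size grows by a constant factor, and the argument of \Cref{sec:params} applies.
\end{proof}

\begin{proof}[Proof of \Cref{cor:max}]
Choose a constant $K\ge2$ with $\kappa<2-1/K$, and take the instance of \Cref{thm:main}. For all $\alpha\in\F^T$ and $a\in\F$, add a variable $d_{\alpha,a}$ and the constraint
\begin{equation}\label{eq:cover}
z_{\alpha,a}+\sum_{a'\ne a}d_{\alpha,a'}\ge1 .
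\end{equation}
The new goal is to minimize $\sum_{\alpha,a}d_{\alpha,a}$. The program is always feasible: set the old variables to $0$ and the new ones to $1$.

For a yes-instance, extend the solution from \Cref{lem:amplify} by $d_{\alpha,a}=z_{\alpha,a}$. It has value $V$. For a no-instance, sum~\eqref{eq:cover} over $a$, divide by $q-1$ and use $z\ge0$. This gives $\sum_a(d_{\alpha,a}+z_{\alpha,a})\ge q/(q-1)>1$, so $\sum_a(d_{\alpha,a}+z_{\alpha,a})\ge2$ is a CG cut. On the first closure, therefore,
\[
\sum_{\alpha,a}d_{\alpha,a}\ge2V-\sum_{\alpha,a}z_{\alpha,a}\ge(2-1/K)V>\kappa V .
\]
So a $\kappa$-approximation separates the two cases. Finally, substitute $x\mapsto1-x$ for every old variable. This commutes with the closure and turns the old constraints into max-closed ones. It turns~\eqref{eq:cover} into a clause with one negative literal, which is also max-closed.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{thm:equiv}}{the Equivalence Theorem}}\label{app:equiv}

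We use the standard fact that $F^{(t)}=Q^{(t)}\cap F$ for every face $F$ of a rational polytope $Q$~\cite{Schrijver80,CCZ14}.

\begin{lemma}[Deficiency from an Empty Closure]\label{lem:empty}
Let $Cy\le e$ be as in \Cref{def:local} and $P=\{y\in[0,1]^m:Cy\le e\}$. If $P^{(t)}=\emptyset$, then the $(t+1)$-st closure of the localization satisfies $\delta\ge z$.
\end{lemma}

\begin{proof}
Let $Q$ be the polytope of all $(u,\bar u)\in[0,1]^{2m}$ that satisfy the localization with $z=1$. It contains the origin, and hence so do all its closures. Its face $F$ given by $\delta=0$ equals $\{(y,\one-y):y\in P\}$. Thus $Q^{(t)}\cap F=F^{(t)}=\emptyset$. So $\delta>0$ on $Q^{(t)}$, and $\delta\ge1$ on $Q^{(t+1)}$.

For a nonempty polytope $X$, put $\widehat X:=\{(z,zx):0\le z\le1,\ x\in X\}$. The polytope of the localization is $\widehat Q$. If $a^\top x\le\beta$ is a CG cut for $X$, then $a^\top x-\beta z<1$ at all points $(z,x)$ of $\widehat X$, so $a^\top x\le\beta z$ is a CG cut for $\widehat X$. It follows that $(\widehat X)^{(1)}\subseteq\widehat{X^{(1)}}$. By induction, $(\widehat Q)^{(t+1)}\subseteq\widehat{Q^{(t+1)}}$, and on the latter set $\delta\ge z$.
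\end{proof}

\begin{proof}[Proof of \Cref{thm:equiv}]
$(1)\Rightarrow(2)$. Let $P$ be given by an integer system $Cy\le e$ of length $N$. We may assume $m\ge2$. We may also assume $e+C^-\one\ge0$, since otherwise $P$ is empty. Apply \Cref{lem:amplify} with a prime $q$ between $mTK$ and $2mTK$. This takes time $(NK)^{O(\log N)}$ and produces generalized Horn constraints. If $P$ has an integer point, then $\OPT(I)\ge V$. If $P^{(t)}=\emptyset$, then by \Cref{lem:empty} the second claim of \Cref{lem:amplify} applies with $\mu=1$ to every point of $P^{(t+1)}(I)$. Hence $\OPT^{(t+1)}(I)\le V/K$. Run the algorithm of~(1) for rank $t+1$, with $K$ chosen as in \Cref{sec:params}.

$(2)\Rightarrow(3)$. Scale $c$ to be integral. For an integer $\nu$, run the algorithm of~(2) on $P(I)\cap\{x:c^\top x\ge\nu\}$, stopping it with an arbitrary answer if it exceeds its time bound. The answer ``integer point'' implies that the $t$-th closure of this polytope is nonempty, so $\nu\le\OPT^{(t)}(I)$. The answer ``empty closure'' implies that it has no integer point, so $\OPT(I)\le\nu-1$. The first answer is given at $\nu=-|c|_1$ and the second at $\nu=|c|_1+1$. Binary search finds an integer $U$ with the first answer at $U$ and the second at $U+1$. Then $\OPT(I)\le U\le\OPT^{(t)}(I)$.

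$(3)\Rightarrow(1)$. This is immediate, since the origin satisfies all generalized Horn constraints.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{thm:sos}}{the SoS Lower Bound}}\label{app:sos}

We use the convention of~\cite{HM26}. A solution of the \emph{level-$D$ $\sos$ relaxation} is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D+1$, taken modulo the relations $x_i^2=x_i$. It must satisfy $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[p^2]\ge0$ and $\tilde{\mathbb E}[p^2g]\ge0$ for every polynomial $p$ of degree at most $D$ and every constraint $g\ge0$. Its value is $\tilde{\mathbb E}[c^\top x]$.

\begin{proof}[Proof of \Cref{thm:sos}]
Let $L:=M-D$. The variables are $x_0$ and $x_{v,l}$ for $1\le v\le M$ and $1\le l\le L$, so $n=ML+1\le M^2$. Put $H:=2^{2n^2+2n}+1$. We maximize $\sum_vx_{v,L}$ subject to
\begin{align}
&x_{v,L}\le\dots\le x_{v,1}\le x_0 &&(1\le v\le M),\label{eq:chains}\\
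&x_0+\sum_{v'<v}x_{v',l+1}-x_{v,l}\le v-1 &&(1\le v\le M,\ 1\le l<L),\label{eq:stairs}\\
&H\sum_vx_{v,1}\le HM-1 .\label{eq:knap}
\end{align}
The constraints~\eqref{eq:chains} and~\eqref{eq:stairs} are Horn clauses, and~\eqref{eq:knap} is a packing constraint. So each is $1$-slack bounded or a unitary implication.

\medskip\noindent\emph{The first closure.}
For $1\le l<L$, the function $G_l:=(1-x_0)+\sum_v(x_{v,l}-x_{v,l+1})$ is a sum of terms that are nonnegative on $P(I)$. Suppose it vanishes at some $x\in P(I)$. Then $x_0=1$ and $x_{v,l}=x_{v,l+1}$ for all $v$. Induction on $v$ in~\eqref{eq:stairs} gives $x_{v,l}=1$ for all $v$. So $x_{v,1}=1$ for all $v$, which violates~\eqref{eq:knap}. Hence $G_l>0$ on $P(I)$, and $G_l\ge1$ is a CG cut. Summing these cuts over $l$ gives
\[
\sum_vx_{v,L}\le\sum_vx_{v,1}-(L-1)x_0\le(M-L+1)x_0\le D+1 .
\]

\noindent\emph{Any $D$ variables can be $1$ together.}
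Let $\mathcal F$ be the set of feasible $0/1$ points. Choose any $D$ of the indices $v$, and put $\tau_v:=L$ for them. Give the other $L$ indices, in increasing order, the values $\tau_v=L-1,L-2,\dots,0$. Set $x_0=1$ and $x_{v,l}=[l\le\tau_v]$. Then~\eqref{eq:chains} holds. So does~\eqref{eq:stairs}, because $\tau_v\ge\min(L,\tau_1,\dots,\tau_{v-1})-1$ for all $v$. So does~\eqref{eq:knap}, because some $\tau_v$ is zero. Thus every set of at most $D$ variables is equal to $1$ at some point of $\mathcal F$.

\medskip\noindent\emph{Interpolating at the all-ones point.}
Define $\omega\colon\mathcal F\to\Z$ from the top down by requiring
\[
\sum_{x'\in\mathcal F,\ x'\ge x}\omega(x')=1\qquad\text{for all }x\in\mathcal F .
\]
By induction, $|\omega(x)|\le2^{nk}$ if $x$ has $k$ zeros. Hence $\sum_x\omega(x)^2\le2^{2n^2+n}$.

Take a monomial of degree at most $D$. The points of $\mathcal F$ at which it equals $1$ form a nonempty min-closed set. So they are exactly the points of $\mathcal F$ above a least one, and their weights $\omega$ sum to $1$. By linearity, every polynomial $p$ of degree at most $D$ satisfies
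\begin{equation}\label{eq:interpolate}
p(\one)=\sum_{x\in\mathcal F}\omega(x)\,p(x).
\end{equation}
By the Cauchy--Schwarz inequality and $|\mathcal F|\le2^n$,
\begin{equation}\label{eq:cs}
p(\one)^2\le2^{2n^2+n}\sum_{x\in\mathcal F}p(x)^2\le\frac{H-1}{|\mathcal F|}\sum_{x\in\mathcal F}p(x)^2 .
\end{equation}

\noindent\emph{The $\sos$ solution.}
Let $\tilde{\mathbb E}$ be the expectation under the distribution that picks $\one$ with probability $\frac12$, and otherwise a uniform point of $\mathcal F$. All constraints except~\eqref{eq:knap} hold on its support, so only that one needs to be checked. Its slack $g=HM-1-H\sum_vx_{v,1}$ equals $-1$ at $\one$ and is at least $H-1$ on $\mathcal F$. So~\eqref{eq:cs} gives $\tilde{\mathbb E}[p^2g]\ge0$ whenever $\deg p\le D$. Hence $\tilde{\mathbb E}$ is feasible, and its value is at least $M/2$.
\end{proof}

\begin{remark}[Adding the Vanishing Ideal]
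The algorithm of~\cite{HM26} uses the strengthened relaxation of~\cite{Mastrolilli26}, in which $\tilde{\mathbb E}$ must also annihilate every polynomial of degree at most $2D+2$ that vanishes on $\mathcal F$. This does not close the gap. For $M>2D+2$, carry out the construction with $2D+2$ in place of $D$. By~\eqref{eq:interpolate}, every such polynomial vanishes at $\one$ as well. The strengthened relaxation therefore has value at least $M/2$, while $\OPT^{(1)}(I)\le2D+3$.
\end{remark}

\end{document}
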